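# Fast Bayesian variable selection for arbitrary designs: Solo priors with polylogarithmic sample size

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the linear model with $k$ active covariates among $p$, with no condition on the correlations between covariates or on which of them are active. Exhaustive search handles this setting by visiting about $p^k$ models. We give a method based on solo statistics whose cost is of order $p^4$, up to factors polynomial in the sample size and in logarithms. For fixed $k$, it returns polylogarithmically many covariates that reproduce the signal to within a polylogarithmic multiple of the noise variance. This gives the fast prediction rate for every design, and strong selection consistency of the solo spike and slab posterior under an identifiability condition alone. The guarantee fails only for exceptional values of the active coefficients. These have small probability under a continuous slab, and they include at most $112k^2$ members of any fixed finite family in general position. We also show that some exceptions are unavoidable, unless planted cliques can be detected much faster than is believed.

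**Keywords and phrases:** Bayesian variable selection, solo spike and slab prior, arbitrary design, strong selection consistency, fixed-parameter tractability.

## 1. Introduction

Consider the Gaussian linear model

$$Y=X\beta+\sigma\epsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$, and $\epsilon\sim \mathbf N(0,I)$. The support $S$ of $\beta$ has at most $k$ elements. Our main interest is in fixed $k$, with $p$ growing faster than any power of $n$.

Statistically, very little is needed of $X$. Best subset selection has prediction error of order $\sigma^2k\log p/n$ for every design. Bayesian procedures recover $S$ essentially under identifiability, meaning that no small model which omits an active covariate fits $X\beta$ well [2, 17]. These procedures, however, optimize or sum over at least $\binom pk$ models.

Fast methods ask for more. The guarantees for the LASSO [3], forward regression [20] and Markov chain samplers [21] depend on eigenvalue conditions. Chen and Walker [6] proposed an explicit alternative. Their solo posterior gives one coefficient a spike and slab prior, gives all the others a common Gaussian prior, and integrates the others out. Their aim was to obtain the conclusions of [17] without a search over models, for fixed $k$ and very large $p$. Their theory restricts the correlation between active and inactive covariates. With two covariates and their scaling of the prior, this correlation must be $O(n^{-1/2})$.

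For an arbitrary design there are several hardness results with worst-case coefficients [11, 12, 15, 22], and few algorithms. Kelner, Koehler, Meka and Rohatgi [13] reduce the cost of prediction for Gaussian designs from $p^k$ to $p^{k-\Omega(1/k)}$. They note that no method is known to succeed with $f(k)p^{1-c}$ observations without a brute-force search. The closest result to ours is that of Chandrasekaran, Meka and Stavropoulos [5]. They allow every design and all coefficient values, and their bounds are polynomial in $k$. They require a uniformly random support, and obtain prediction at the slow rate $n^{-1/2}$.

We allow every design and every support. In the spirit of smoothed analysis [18], we exclude only a small set of values of $\beta_S$. For fixed $k$ the prediction error is $\sigma^2(\log p)^{O(1)}/n$, and the exponent of $p$ in the running time does not depend on $k$. The method learns a separate Gaussian nuisance variance for each covariate. It then uses the solo posterior to select the model.

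Section 2 sets out the model, and Section 3 gives the procedure. Section 4 contains the main results, including the lower bound. Section 5 treats the tuning parameters and Section 6 the limitations. Proofs are in the Appendix.

## 2. The model

Fix nuisance variances $v_1,\dots,v_p\ge0$, a slab variance $\tau^2$ and an inclusion probability $q$. The working model for covariate $j$ is (1) with

$$
\begin{aligned}
&\beta_j\mid Z_j,\sigma^2\sim(1-Z_j)\,\delta_0+Z_j\,\mathbf N(0,\sigma^2\tau^2),\qquad \mathbb P(Z_j=1)=q,\\
&\beta_l\mid\sigma^2\sim \mathbf N(0,\sigma^2v_l)\ \text{ independently for }l\ne j,\qquad \pi(\sigma^2)\propto\sigma^{-2}.
\end{aligned}\tag{2}
$$

With equal $v_l$, this is the limit of the model in [6] for a point spike and a noninformative prior on $\sigma^2$. Define

$$C=I+\sum_l v_lx_lx_l^T,\qquad C_j=C-v_jx_jx_j^T,$$

$$\gamma_j=x_j^TC_j^{-1}x_j,\qquad \psi_j=\frac{x_j^TC_j^{-1}Y}{\sqrt{\gamma_j}},\qquad R_j=Y^T(C_j+\tau^2x_jx_j^T)^{-1}Y.$$

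Integrating out $\beta$ and $\sigma^2$ gives the solo odds

$$
\frac{\mathbb P(Z_j=1\mid Y)}{\mathbb P(Z_j=0\mid Y)}
=\frac q{1-q}\,(1+\tau^2\gamma_j)^{-1/2}
\left(1+\frac{\tau^2\gamma_j}{1+\tau^2\gamma_j}\,\frac{\psi_j^2}{R_j}\right)^{n/2}. \tag{3}
$$

Write $\|x\|_C^2=x^TC^{-1}x$, and let

$$s_j=\|x_j\|_C^2,\qquad \ell_j=v_js_j,\qquad \rho_{jl}=\frac{x_j^TC^{-1}x_l}{\sqrt{s_js_l}},\qquad t_j=\frac{x_j^TC^{-1}Y}{\sqrt{s_j}}.$$

The Sherman–Morrison formula gives

$$\ell_j=\frac{v_j\gamma_j}{1+v_j\gamma_j}<1,\qquad t_j=\psi_j\sqrt{1-\ell_j}. \tag{4}$$

Thus $t_j$ is a rescaled solo statistic. The sum of the leverages, $\sum_j\ell_j=\operatorname{tr}(I-C^{-1})$, is the number of degrees of freedom of the nuisance prior. The same quantities appear in sparse Bayesian learning [19].

For $M\subset\{1,\dots,p\}$, let $P_M$ be the projection onto the span of $\{x_j:j\in M\}$, and let $P_M^\perp=I-P_M$. We assume $p\ge3$ throughout.

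## 3. Posterior inference

We begin with some standard properties of the nuisance prior.

**Lemma 1.** *For every $X$ and $v$ the following hold.*

1. *For every $z$, $\sum_j\ell_j\rho_{jz}^2\le1$.*
2. *If $v_i=\tau^2$ on the support of $w$, then $\|Xw\|_C\le\|w\|/\tau$.*
3. *Increasing $v_j$ does not increase any $s_l$, or any $\ell_l$ with $l\neq j$. Doubling $v_j$ at most doubles $\ell_j$.*
4. *Draw $M$ with probability $\det(X_M^TX_M)\prod_{j\in M}v_j/\det C$. Then $\mathbb E|M|=\sum_j\ell_j$, and $\mathbb E\|P_M^\perp x\|^2=\|x\|_C^2$ for every $x$.*

The law in part 4 is a determinantal point process and can be sampled in $O(p^3)$ operations [14]. The projection identity appears in [9].

The procedure takes as input $X$, $Y$, $k$, $\tau$, a resolution $u\in(0,1]$ and a time parameter $A\in[1,k]$. The case of most interest is $A=1$. Set

$$H=1+\log(2p),\qquad \eta=\frac A{42k},\qquad J=\left\lceil\frac{2\log H}\eta\right\rceil,\qquad g=\frac u{3k},$$

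$$\Lambda=g^{-J},\qquad T=k\lceil\log p\rceil,\qquad d=\Lambda^4,\qquad D=64\,d\,\lceil\log_2p\rceil.$$

For an absolute constant $c_0$,

$$D\le(\log p)^{c_0(k/A)\log(3k/u)}. \tag{5}$$

Since $J\ge84$, we have $\Lambda\ge k^23^J\ge k^2J^2H$, and hence

$$\Lambda\ge\max\{8JH,\ 6kT\}. \tag{6}$$

If $d>p$ we output $\widehat M=\{1,\dots,p\}$. From now on $d\le p$.

The state of the procedure consists of the variances $v_j\le\tau^2$ and of budgets $a_j>0$. Call $j$ *free* if $v_j<\tau^2$. To *balance* the state, repeat the following for as long as possible: choose the first free $j$ with $\ell_j<a_j$, and replace $v_j$ by $\min(2v_j,\tau^2)$. This is a regularized version of Forster's scaling [10].

We also need a reference distribution on the covariates. For $0\le r<J$ let $N_r(j)=\{z:|\rho_{jz}|\ge g^r\}$. For a positive measure $\mu$ define

$$w_j^\mu(z)=\sum_{r=0}^{J-1}\frac{\mathbb I\{z\in N_r(j)\}}{\mu(N_r(j))}.$$

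**Lemma 2.** *From the state one can compute, deterministically, a probability vector $\mu$ such that for every $z$*

$$\mu(z)\ge\frac1{2p},\qquad \sum_ja_jw_j^\mu(z)\le\Lambda\|a\|_1.$$

*Given the $\rho_{jl}$, this takes $O(Jp^3\log p)$ operations.*

The second inequality is an approximate form of the optimality condition in rate-distortion theory [4].

**One run.** Start from $a_j=1/p$ and $v_j=\min\{\tau^2,1/(p\|x_j\|^2)\}$, and balance. Then repeat the following $T$ times.

1. Compute $\mu$ as in Lemma 2.
2. Draw an index $z$ with probability
$$P(z)\ \propto\ \frac{\mu(z)}{\mu\{z':|t_{z'}|\ge|t_z|\}}. \tag{7}$$
3. For every free $j$, set
$$a_j\leftarrow a_j\left(1+\Lambda^3\rho_{jz}^2+\Lambda^{-5}w_j^\mu(z)\right). \tag{8}$$
4. Balance.

The multiplicative accounting in (8) is of the kind introduced by Clarkson [7]. We call the sequence of drawn indices the *transcript*. The response enters only through (7), so the state is a function of $X$ and the transcript.

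**Lemma 3.** *For every transcript, $\|a\|_1\le d/2$ and $\sum_j\ell_j\le d$ throughout the run.*

**The output.** Make $\lceil2p^A\log p\rceil$ independent runs, which can be done in parallel. Keep the final state with the smallest value of $Y^TC^{-1}Y$. For that state, draw $\lceil\log_2p\rceil$ independent models as in Lemma 1(4). Let $\widehat M$ be the union of those with at most $4d$ elements. Finally, compute the solo probabilities (3) with

$$v_l=\tau^2\,\mathbb I\{l\in\widehat M\}. \tag{9}$$

## 4. Main results

The first two conditions concern only the active coefficients.

**Condition 1.** *Scale: there are numbers $B_i>0$ such that $|\beta_i|\le B_i$ for $i\in S$, and $\sum_{i\in S}B_i^2\le\sigma^2\tau^2$.*

**Condition 2.** *Slab: $\Pi$ is a law on the box $\prod_{i\in S}[-B_i,B_i]$ such that, for every $c\in\mathbb R^S$,*

$$\Pi\Big(\Big|\sum_{i\in S}c_i\beta_i\Big|<u\max_{i\in S}|c_i|B_i\Big)\le\alpha.$$

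Condition 2 says that $\Pi$ is not concentrated near a hyperplane through the origin. It requires neither independence nor a density. The procedure does not use $\Pi$, $\sigma$ or the $B_i$. Put $\Theta=\log(2+p\tau^2\max_j\|x_j\|^2)$.

**Theorem 1.** *Fix any design $X$, any support $S$ with $|S|\le k$, and numbers $\sigma$ and $B_i$ as in Condition 1. There is a subset $\mathcal E$ of the box with the following properties.*

*(a) Every law satisfying Condition 2 has $\Pi(\mathcal E)\le112k\alpha/A$.*

*(b) For every $\beta_S$ in the box and outside $\mathcal E$, with probability at least $1-9/p$,*

$$|\widehat M|\le D\qquad\text{and}\qquad\|P_{\widehat M}^\perp X\beta\|^2\le\sigma^2D. \tag{10}$$

*The procedure uses $p^{3+A}\,\mathrm{poly}(n,k,\log p,\Theta)$ arithmetic operations. The same statements hold if $\epsilon=0$, with $\sigma$ any chosen accuracy.*

The bound $D$ involves no feature of $X$ other than $p$. The signal-to-noise ratio affects only the running time, through its logarithm.

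Here is an outline of the proof. Correlated active covariates can cancel in the statistics $t_z$. Condition 2 makes this unlikely for a nuisance prior fixed in advance, but ours is learned from $Y$. We therefore compare a run with a guide that knows $S$ and never sees $\beta$. Condition 2 does apply along the guide's path.

A run must then imitate the guide by chance. At each step we choose a correlation threshold at which the logarithmic cost of imitation is a fraction $O(\eta)$ of the logarithmic gain in an active budget. The total gain is at most $2k\log p$. The probability of imitation is consequently of order $p^{-A}$, rather than $p^{-k}$.

**Corollary 1.** *Let $\beta_S\sim\Pi$ independently of $(X,\epsilon)$, and assume Conditions 1 and 2. Let $\widehat\beta$ be a least squares estimate on $\widehat M$. Each of the following holds with probability at least $1-112k\alpha/A-11/p$.*

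*(a) For every fixed design,*

$$\frac1n\|X(\widehat\beta-\beta)\|^2\le\frac{10\,\sigma^2D\log p}n.$$

*(b) If the rows of $X$ are independent $\mathbf N(0,\Sigma)$, for any unknown $\Sigma$ with positive diagonal, and $n\ge50D\log p$, then*

$$(\widehat\beta-\beta)^T\Sigma(\widehat\beta-\beta)\le\frac{40\,\sigma^2D\log p}n.$$

For fixed $k$ and a fixed confidence level, part (b) gives polylogarithmic sample size for every covariance matrix. Apart from the exceptional coefficients, this answers the question from [13] quoted in the Introduction.

For selection we need identifiability. Define

$$\Delta=\min\{\|P_M^\perp X\beta\|^2:\ |M|\le D,\ M\not\supseteq S\}.$$

This is the quantity in Condition 4.4 of [17], with model size $D$ in place of a multiple of $|S|$.

**Condition 3.** *Identifiability and prior odds: as $n\to\infty$, we have $p\to\infty$ and $k\alpha\to0$. The numbers $\lambda_n=\log\{(1-q)/q\}$ satisfy*

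$$D\log p+\Theta=o(\lambda_n),\qquad\lambda_n=o(n),\qquad\frac{\Delta}{\sigma^2\lambda_n}\xrightarrow{\ \mathbb P\ }\infty.$$

**Theorem 2.** *Let $\beta_S\sim\Pi$ independently of $\epsilon$, and assume Conditions 1–3. The solo probabilities given by (3) and (9) satisfy*

$$\sum_{j=1}^p\big|\mathbb P(Z_j=1\mid Y)-\mathbb I\{j\in S\}\big|\xrightarrow{\ \mathbb P\ }0.$$

For example, take fixed $k$, $A=1$, a Gaussian slab, standardized columns, $\tau$ polynomial in $n$, and $\log p=n^{o(1)}$. Section 5 shows that we can arrange $D=n^{o(1)}$. It is then enough that, for some $a>0$, every model of size at most $n^a$ which omits an active covariate leaves $\|P_M^\perp X\beta\|^2\ge\sigma^2n^a$. The inactive covariates may be exactly collinear with each other.

Theorem 2 also gives the agreement with the full posterior that was sought in [6]. Suppose that $(S,\beta)$ is drawn from a spike and slab prior under which the conditions hold with probability tending to one. Let $\widehat S$ consist of the covariates with solo probability above $1/2$. The expected full posterior mass of the model $\widehat S$ equals $\mathbb P(S=\widehat S)$, which tends to one. Hence the largest difference between a solo and a full marginal inclusion probability tends to zero in probability.

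Our last result shows that the exceptional set cannot be removed by a better algorithm, under a standard hypothesis.

**Theorem 3.** *Suppose that there are a constant $c_1$, a function $f$ and a randomized algorithm with the following property. Its input is $k$, an integer matrix with $p$ columns, and an integer vector $y$ in the span of at most $k$ columns. It runs in time $f(k)(\text{input length})^{c_1}$. With probability at least $0.9$, it returns at most $(\log p)^{f(k)}$ columns whose span contains $y$.*

*Then, for every $\delta\in(0,1/2)$ and $c>0$, there is a test on $N$-vertex graphs with running time $O(N^{c\log N})$ that accepts $G(N,1/2)$ with probability $o(1)$. It accepts with probability at least $0.9-o(1)$ when a clique of size $\lceil N^\delta\rceil$ is planted.*

Detecting such cliques is conjectured to require time $N^{\Omega(\log N)}$ [16].

To compare Theorems 1 and 3, take integer data of total length $L$. By Cramer's rule, the coefficients can be chosen of size at most $2^{\mathrm{poly}(L)}$. A nonzero squared distance from $y$ to a span of columns is a ratio of integer Gram determinants, so it is at least $2^{-\mathrm{poly}(L)}$. Thus (10) forces an exact fit for a choice of $\sigma$ and $\tau$ with $\Theta=\mathrm{poly}(L)$. An algorithm achieving (10) for all coefficients, in time $f(k)$ times a fixed polynomial in $L$ and $\Theta$, would therefore satisfy the hypothesis of Theorem 3.

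## 5. Strategies for tuning parameters

Both $k$ and $\tau$ need only be upper bounds. Overstating $\tau$ has a logarithmic cost. The resolution $u$ is chosen to make $k\alpha$ small, and we give three cases.

*Continuous slabs.* Suppose that the $\beta_i$ are independent and that each $\beta_i/B_i$ has density at most $\kappa$. Condition on all coordinates except one that maximizes $|c_i|B_i$. This gives Condition 2 with $\alpha=2\kappa u$. Hence $u=\delta/(224k\kappa)$ makes $\Pi(\mathcal E)\le\delta$.

This case includes an arbitrary vector $\beta^*$ whose nonzero entries are independently and uniformly perturbed by up to one percent. It also includes Gaussian slabs, after conditioning on a box of probability close to one. When $k$ is fixed and $\log p=n^{o(1)}$, we can let the box grow and $u$ decrease slowly enough that $k\alpha\to0$ and $D=n^{o(1)}$.

*Discrete slabs.* If the $\beta_i$ are independent and uniform on $m$ equally spaced points from $-B_i$ to $B_i$, the same argument gives Condition 2 with $u=\alpha=1/m$. So $O(\log k)$ random bits per coefficient suffice.

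*Finite families.* Take $m$ vectors in the box, any $|S|$ of which are linearly independent. By compactness there is $u>0$, depending only on these vectors and the box, such that for each $c$ fewer than $|S|$ of them satisfy the inequality in Condition 2. The uniform law on the family therefore has $\alpha\le k/m$. By Theorem 1(a), at most $112k^2$ of the vectors are exceptional, whatever the design and the support.

The parameter $A$ trades time against sample size when $k$ grows. For example, $A=k/\log k$ gives time $p^{o(k)}$ and $D=(\log p)^{O(\log k\,\log(3k/u))}$.

## 6. Discussion

For bounded sparsity and all but exceptional coefficients, arbitrary correlation costs only a polylogarithmic factor in prediction error. It does not force a search over $p^k$ models.

The results have limitations. The exponent in (5) grows with $k$. At a fixed confidence level we therefore cover $\log p\le n^c$ for a constant $c$ depending on $k$ and $u$, and not the whole range $\log p=o(n)$ considered in [6]. We do not know whether $D=f(k)\log p$, or $D=\mathrm{poly}(k,\log p)$, can be achieved in polynomial time. The constants are far too large to guide an implementation, and we report no numerical experiments. Theorem 3 is a lower bound only under the planted clique conjecture.

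## Appendix A: Proofs

*Proof of Lemma 1.* For part 1,

$$s_z\sum_j\ell_j\rho_{jz}^2=x_z^TC^{-1}(C-I)C^{-1}x_z\le s_z.$$

Let $V=\operatorname{diag}(v)$. Part 2 follows from $V^{1/2}X^TC^{-1}XV^{1/2}\preceq I$. Part 3 holds because $C^{-1}$ decreases when $v_j$ increases, and because $\gamma_j$ in (4) does not depend on $v_j$.

For part 4, put $\pi_M=\det(X_M^TX_M)\prod_{j\in M}v_j$. Expansion in principal minors gives $\det(I+hXVX^T)=\sum_Mh^{|M|}\pi_M$. Taking the logarithmic derivative at $h=1$ gives $\mathbb E|M|=\operatorname{tr}(I-C^{-1})$. The same expansion, with an additional column $x$ of variance one, gives

$$\det(C)\,(1+\|x\|_C^2)=\det(C+xx^T)=\sum_M\pi_M\,(1+\|P_M^\perp x\|^2).\qquad\square$$

*Proof of Lemma 2.* Let $\bar a=a/\|a\|_1$, and start from weights $m(z)=1/p$. While some $z$ has $\sum_j\bar a_jw_j^m(z)>\Lambda/2$, double $m(z)$ for the first such $z$. Let $m_+$ be the total weight, and put

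$$\Phi=\sum_j\sum_{r<J}\bar a_j\log m(N_r(j)).$$

Since $j\in N_r(j)$, we always have $-J\log p\le\Phi\le J\log m_+$.

A doubling increases $m_+$ by $m(z)$. By (6) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$, it increases $\Phi$ by at least $\Lambda m(z)/4\ge2J\,m(z)\log p$. Therefore

$$2(m_+-1)\log p\le\log p+\log m_+\le\log p+(m_+-1)\log p,$$

and $m_+\le2$ at all times. There are thus at most $p\log_2(2p)$ doublings, each costing $O(Jp^2)$ operations. At termination, $\mu=m/m_+$ has both properties. $\square$

*Proof of Lemma 3.* Initially $\ell_j\le v_j\|x_j\|^2\le a_j$. Budgets never decrease, and $v_j$ is increased only when $\ell_j<a_j$. Lemma 1(3) therefore gives $\ell_j\le2a_j$ at all times.

After balancing, $a_j\le\ell_j$ for every free $j$. By Lemma 1(1) and Lemma 2, the update (8) increases $\|a\|_1$ by at most $\Lambda^3+\Lambda^{-4}\|a\|_1$. Induction and (6) give

$$\|a\|_1\le1+T(\Lambda^3+1)\le3T\Lambda^3\le d/2.\qquad\square$$

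*Proof of Theorem 1.* If $d>p$, take $\mathcal E$ empty. Assume $d\le p$, and set

$$\zeta=\sqrt{2(T+1)\log p}\le2T,\qquad\nu=\sigma(1+\zeta).$$

**Step 1: the guide.** We define a random transcript using $X$, $S$, $\sigma$ and the $B_i$, but not $\beta$ or $\epsilon$. In a balanced state, let $S_f$ be the set of free indices in $S$, and put

$$\omega_i=B_i\sqrt{s_i},\qquad\omega=\max_{i\in S_f}\omega_i.$$

The guide stops if $S_f$ is empty or $\omega<\Lambda\nu$. Otherwise, for $0\le l\le J$ define

$$e(z)=\max_{i\in S_f}\omega_i|\rho_{iz}|,\qquad U_l=\{z:e(z)\ge\omega g^l\},\qquad L_l=\log\frac\Lambda{\mu(U_l)}.$$

The set $U_0$ contains the index attaining $\omega$, so $\mu(U_0)\ge1/(2p)$. Since $L_J\ge\log\Lambda\ge1$, it follows that $L_0/L_J\le H$. On the other hand, $(1+\eta)^J\ge e^{\eta J/2}\ge H$. Hence there is a smallest $l<J$ such that

$$L_l\le(1+\eta)L_{l+1}. \tag{11}$$

The guide draws $z$ from $Q(z)=\mu(z)\mathbb I\{z\in U_l\}/\mu(U_l)$. It then applies (8) and balances, exactly as a run does. We call $L=L_{l+1}$ the *length* of this step. We also write $Q$ for the law of the guide's whole transcript.

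**Step 2: the total length.** Let $i\in S_f$ attain $e(z)$ for the drawn $z$. Then $\omega_i|\rho_{iz}|\ge\omega g^l$, so $|\rho_{iz}|\ge g^l\ge1/\Lambda$.

Let $r\le l$ be the smallest nonnegative integer with $|\rho_{iz}|\ge g^r$. Then $z\in N_r(i)$ and $g^r\ge g|\rho_{iz}|$. Every $z'\in N_r(i)$ therefore satisfies

$$e(z')\ge\omega_ig^r\ge\omega g^{l+1}.$$

Thus $N_r(i)\subset U_{l+1}$ and $w_i^\mu(z)\ge1/\mu(U_{l+1})$. By (8), $\log a_i$ increases by at least

$$\max\{\log\Lambda,\ L-6\log\Lambda\}\ge L/7. \tag{12}$$

A free index has $a_i\le\ell_i<1$, and (12) multiplies $a_i$ by at least $\Lambda\ge3$. Each active index can therefore play this role at most $\lceil\log p\rceil$ times, so the guide stops within $T$ steps. Moreover, every budget stays between $1/p$ and $d\le p$. Summing (12) shows that, on every path,

$$\sum_{\text{steps}}L\le14k\log p. \tag{13}$$

**Step 3: the exceptional set.** Say that a step of the guide *cancels* at $\beta$ if

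$$\Big|\sum_{i\in S_f}\beta_i\sqrt{s_i}\,\rho_{iz}\Big|<u\,e(z).$$

Let $W$ be twice the total length of the steps that cancel. Define

$$\mathcal E=\{\beta_S:\ Q(W>\tfrac12A\log p)>\tfrac12\}.$$

For a fixed path, Condition 2 applies to each step with $c_i=\sqrt{s_i}\,\rho_{iz}\mathbb I\{i\in S_f\}$. Each step therefore cancels with $\Pi$-probability at most $\alpha$. By (13), the mean of $W$ under $\Pi\otimes Q$ is at most $28k\alpha\log p$. Two applications of Markov's inequality give $\Pi(\mathcal E)\le112k\alpha/A$. This proves (a).

**Step 4: the noise.** Fix $\beta_S\notin\mathcal E$ in the box. Let $\mathcal G$ be the event that

$$|x_z^TC^{-1}\epsilon|\le\zeta\sqrt{s_z} \tag{14}$$

for every $z$ and every transcript of length less than $T$, and that

$$|(X\beta)^TC^{-1}\epsilon|\le\zeta\|X\beta\|_C,\qquad\epsilon^T(I-C^{-1})\epsilon\le(\sqrt d+\zeta)^2 \tag{15}$$

for every transcript of length $T$.

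For a fixed transcript, $C$ is deterministic and $C\succeq I$. Each linear bound therefore fails with probability at most $2e^{-\zeta^2/2}$. The function $\|(I-C^{-1})^{1/2}\epsilon\|$ is 1-Lipschitz, with mean at most $\sqrt d$ by Lemma 3. By Gaussian concentration, the quadratic bound fails with probability at most $e^{-\zeta^2/2}$.

There are at most $2p^T$ bounds in (14), and $p^T$ of each kind in (15). Hence

$$\mathbb P(\mathcal G^c)\le7p^Te^{-\zeta^2/2}=7/p.$$

If $\epsilon=0$, then $\mathcal G$ holds trivially. On $\mathcal G$, Lemma 1(2), Condition 1 and (14) give, at every step and for every $z$,

$$\Big|t_z-\sum_{i\in S_f}\beta_i\sqrt{s_i}\,\rho_{iz}\Big|\le\nu. \tag{16}$$

**Step 5: a run imitates the guide.** Fix $\epsilon\in\mathcal G$. We first bound the normalizing constant in (7). Order the indices by decreasing $|t_z|$, and let $F_1<\dots<F_p=1$ be the partial sums of $\mu$, with $F_0=0$. The constant is at most

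$$\sum_{r=1}^p\frac{F_r-F_{r-1}}{F_r}\le1+\log\frac1{F_1}\le H.$$

Consider a step of the guide that does not cancel. The guide has not stopped, so $\nu\le\omega g^J\le\omega g^{l+1}$. If $|t_{z'}|\ge|t_z|$, then (16) gives

$$k\,e(z')\ge|t_z|-\nu\ge u\omega g^l-2\nu\ge(3k-2)\,\omega g^{l+1}.$$

Hence $z'\in U_{l+1}$, and so $P(z)\ge\mu(z)/\{H\mu(U_{l+1})\}$. We also have $\log H\le\eta J/2\le\eta L/2$. Together with (11), this gives

$$\log\frac{Q(z)}{P(z)}\le L_l-L_{l+1}+\log H\le\tfrac32\eta L.$$

At a step that cancels we still have $P(z)\ge\mu(z)/H$, and therefore

$$\log\frac{Q(z)}{P(z)}\le L_l\le2L.$$

By (13), the sum of these logarithms along a path is at most

$$21\eta k\log p+W=\tfrac12A\log p+W.$$

Since $\beta_S\notin\mathcal E$, this is at most $A\log p$ on a set of paths of $Q$-probability at least $1/2$. The stopping rule depends only on the state, so no stopped path is a prefix of another. A run therefore begins with a stopped path of the guide with probability at least $p^{-A}/2$. With probability at least $1-1/p$, one of the runs does so.

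Later steps of that run only increase the variances. In its final state, every $i\in S$ has either $v_i=\tau^2$ or $B_i\sqrt{s_i}<\Lambda\nu$. By Lemma 1(2) and (6),

$$\|X\beta\|_C\le\sigma+k\Lambda\nu\le4kT\Lambda\sigma\le\sigma\sqrt d. \tag{17}$$

**Step 6: the output.** For every final state,

$$Y^TC^{-1}Y-\sigma^2\|\epsilon\|^2=\|X\beta\|_C^2+2\sigma(X\beta)^TC^{-1}\epsilon-\sigma^2\epsilon^T(I-C^{-1})\epsilon.$$

Note that $\zeta\le\sqrt d$. By (15), the right side is at most $3\sigma^2d$ for a run satisfying (17). For the state that is kept, $h=\|X\beta\|_C$ therefore satisfies

$$h^2-2\sigma\sqrt d\,h-4\sigma^2d\le3\sigma^2d.$$

Hence $h^2\le16\sigma^2d$.

By Lemma 1(4), Lemma 3 and Markov's inequality, each sampled model satisfies both $|M|\le4d$ and $\|P_M^\perp X\beta\|^2\le64\sigma^2d$ with probability at least $1/2$. With probability at least $1-1/p$, one of them does. Then (10) holds. The total probability of failure is at most $9/p$.

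Finally, each variance is increased $O(\Theta)$ times in a run. After an increase, the leverages can be updated in $O(n(n+p))$ operations. Together with Lemma 2, this gives $p^3\,\mathrm{poly}(n,k,\log p,\Theta)$ operations per run, and the stated total follows. $\square$

*Proof of Corollary 1.* Gaussian concentration and a union bound over at most $p^{D+1}$ models show that, with probability at least $1-1/p$,

$$\|P_M\epsilon\|^2\le\Big(\sqrt{D+1}+\sqrt{2(D+2)\log p}\Big)^2\le9D\log p\quad\text{for all }|M|\le D+1. \tag{18}$$

Part (a) follows from (10), (18) and the identity

$$\|X(\widehat\beta-\beta)\|^2=\|P_{\widehat M}^\perp X\beta\|^2+\sigma^2\|P_{\widehat M}\epsilon\|^2.$$

For part (b), the smallest singular value of an $n\times r$ standard Gaussian matrix is at least $\sqrt n-\sqrt r-h$ with probability at least $1-e^{-h^2/2}$ [8]. Apply this on the range of each principal submatrix of $\Sigma$ of order at most $2D$, with $h^2=2(2D+1)\log p$. With probability at least $1-1/p$, every $w$ with at most $2D$ nonzero entries satisfies $\|Xw\|^2\ge n\,w^T\Sigma w/4$. Now take $w=\widehat\beta-\beta$, and use (10) and (18) conditionally on $X$. $\square$

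*Proof of Theorem 2.* With probability tending to one, (10) and (18) hold, $n/2\le\|\epsilon\|^2\le2n$, and $\Delta>\sigma^2D$. The definition of $\Delta$ then forces $\widehat M\supseteq S$. We work on this event, with the variances (9), and put $M_j=\widehat M\cup\{j\}$.

The vector $C_j^{-1}x_j$ lies in the span of the columns in $M_j$, and its length is at most $\sqrt{\gamma_j}$. Lemma 1(2) applied to $C_j$, together with (18), gives

$$|\psi_j-\beta_j\sqrt{\gamma_j}|\le\sigma+\sigma\|P_{M_j}\epsilon\|\le4\sigma\sqrt{D\log p}. \tag{19}$$

Also $P_{M_j}^\perp\preceq(C_j+\tau^2x_jx_j^T)^{-1}\preceq I$. Using Lemma 1(2) once more,

$$\sigma\|P_{M_j}^\perp\epsilon\|\le\sqrt{R_j}\le\sigma+\sigma\|\epsilon\|.$$

Since $D\log p=o(n)$, we have $\sigma^2n/4\le R_j\le4\sigma^2n$ for all $j$ and all large $n$.

Let $j\notin S$. By (3) and (19), its log odds are at most

$$-\lambda_n+2\psi_j^2/\sigma^2\le-\lambda_n+32D\log p\le-\lambda_n/2.$$

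Let $j\in S$. Then

$$\beta_j^2\gamma_j\ge\beta_j^2\|P_{\widehat M\setminus\{j\}}^\perp x_j\|^2=\|P_{\widehat M\setminus\{j\}}^\perp X\beta\|^2\ge\Delta.$$

Condition 1 gives $\tau^2\gamma_j\ge\Delta/\sigma^2\ge1$. By (19) and Condition 3, $\psi_j^2\ge\Delta/4$ for all $j\in S$ with probability tending to one. The log odds of each active covariate are then at least

$$-\lambda_n-\frac\Theta2+\frac n2\log\Big(1+\frac\Delta{32\sigma^2n}\Big)\ge-\lambda_n-\frac\Theta2+\frac14\min\Big\{n,\frac\Delta{32\sigma^2}\Big\}.$$

This exceeds $\lambda_n/2$ with probability tending to one. The sum in the theorem is then at most $pe^{-\lambda_n/2}$, which tends to zero. $\square$

*Proof of Theorem 3.* We use a randomized graph product, as in [16]. We then use the fact that a set of sparse columns which touches few rows is linearly dependent, as in [1].

Fix $\kappa\in(0,1)$ and set

$$b=\lceil\kappa\log_2N\rceil,\qquad V=\lceil N^{(1-\delta/2)b}\rceil,\qquad p=V^2,$$

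$$r=\lfloor\delta b/8\rfloor,\qquad s=\lfloor N^{\delta/8}/b\rfloor,\qquad m=\lceil200/(\delta^2\kappa)\rceil,\qquad k=(m+1)(2m+1).$$

Here $m$ and $k$ do not depend on $N$.

Given a graph $G$, draw sets $I_1,\dots,I_V$ independently. Each consists of the values of $b$ independent uniform vertices. Form a graph $G'$ on $\{1,\dots,V\}$ by joining $i$ and $j$ when $I_i\cup I_j$ is a clique of $G$.

Build a matrix with $m$ rows for each vertex of $G'$ and one column for each edge. The column of an edge has independent uniform entries from $\{1,\dots,4^p\}$ in the $2m$ rows of its endpoints, and zeros elsewhere. Add unit columns in new rows until there are $p+1$ columns.

For each edge column $y$, run the supposed algorithm on $y$ and the other $p$ columns, stopping it at its time limit. Accept if some call returns at most $(\log p)^{f(k)}$ columns whose span contains $y$. The total time is $N^{O(\kappa\log N)}$, with a constant depending only on $c_1$. It is $O(N^{c\log N})$ when $\kappa$ is small enough.

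Suppose that a clique is planted. The number of sets $I_i$ inside it is binomial with mean at least $N^{\delta b/2}$. With probability tending to one there are at least $2m+2$ of them. The $k$ edges among $2m+2$ such sets give columns supported on $m(2m+2)<k$ rows. One of these columns is in the span of the others, so the test accepts with probability at least $0.9-o(1)$.

Now suppose that $G\sim G(N,1/2)$. For $w\le s$, the probability that some $w$ of the sets have a union of size less than $rw$ is at most

$$V^wN^{rw}(rw/N)^{bw}\le(2N^{-\delta b/4})^w.$$

The sum over $w$ tends to zero. Outside this event, Hall's theorem gives any $w\le s$ of the sets pairwise disjoint subsets of size $r$.

Condition on sets with this property. If $mw$ specified pairs among $w$ vertices are edges of $G'$, then $r^2mw$ specified distinct pairs are edges of $G$. For large $N$ we have $r^2m\ge3b\log_2N$ and $s^{2m}\le N^b$. The probability that some $w$ vertices of $G'$ span at least $mw$ edges is therefore at most

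$$V^ws^{2mw}2^{-r^2mw}\le N^{-bw}.$$

Again the sum over $w\le s$ tends to zero.

With probability tending to one, then, every set of at most $s/2$ edge columns touches at least as many rows as it has columns. By Hall's theorem, each such set has a maximal minor that is a nonzero polynomial in the random entries. By the Schwartz–Zippel lemma, that minor vanishes with probability at most $p\,4^{-p}$. There are at most $2^p$ sets of edge columns, and the added unit columns occupy separate rows. Hence, with probability tending to one, any $s/2$ columns are linearly independent.

Since $\log p=O(\log^2N)$, we have $(\log p)^{f(k)}+1\le s/2$ for large $N$. The test therefore accepts with probability $o(1)$. $\square$
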